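\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\e}{\varepsilon}
\newcommand{\ol}{\overline}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}

\title{Optimal proximal splitting for fractional programs over curved sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We determine the oracle complexity of minimizing a ratio $f/g$ over a bounded, closed and convex set $S$ in a real Hilbert space, when $f$, $g$ and $S$ can only be accessed separately. The numerator is convex, lower semicontinuous, nonnegative on $S$ and finite at a given interior point of $S$. The denominator is concave, smooth and positive on $S$. Let $S$ be smooth of power type $p\in[1,2]$ and convex of power type $q\in[2,\infty]$, which is no restriction for $(p,q)=(1,\infty)$. Given the constants in these assumptions and a positive lower bound for $g$ at a solution, our algorithm finds a feasible $\e$-optimal point with $O(\e^{-(1/p-1/q)})$ projections onto $S$, $O(\e^{-1/2})$ gradients of $g$, and a number of proximal steps on $f$ of the order of their sum. For $p=q=2$ the first bound is $O(\log(1/\e))$. For deterministic methods in infinite dimensions, each of the three orders in $\e$ is optimal in the worst case, even if the other two oracles are free. In particular, the rate $O(1/n^2)$ after $n$ oracle calls is compatible with splitting exactly when $1/p-1/q\le1/2$. We also find the optimal orders for Lipschitz continuous concave denominators that are bounded away from zero on $S$ and are accessed by proximal steps.
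\vspace{1ex}

\noindent\textbf{Key Words.} fractional programming, proximal splitting, oracle complexity, uniformly convex set, uniformly smooth set, cutting planes
\vspace{1ex}

\noindent\textbf{AMS subject classification.} 65K05, 90C25, 90C32, 90C60

\section{Introduction and preliminaries}

This paper is concerned with the fractional program
\begin{equation}\label{fr}
\ol\theta:=\inf_{x\in S}\frac{f(x)}{g(x)},
\end{equation}
in which $S$ is a closed and convex subset of a real Hilbert space $\HH$, $f$ is convex and nonnegative on $S$, and $g$ is concave and positive on $S$. Dinkelbach's method \cite{dink} reduces \eqref{fr} to a sequence of convex problems $\inf_S(f-\theta_kg)$. Bo\c t and Csetnek \cite{bc} showed that, for smooth and bounded $g$, a single proximal-gradient step on each of them is enough. Their iterates are feasible, and the objective values tend to $\ol\theta$ at the rate $O(1/k)$. The numerator may be any proper, convex and lower semicontinuous function, and no Lipschitz constant of it enters the estimate. However, every step evaluates the proximal operator of $f$ plus the indicator function of $S$. This operator is seldom available, even when the proximal operator of $f$ and the projection onto $S$ are both explicit. The paper \cite{bc} closes by asking whether $f$ and $S$ can be separated, whether the method can be accelerated, and whether $g$ may be nonsmooth.

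Extrapolated and fully split schemes for nonconvex fractional programs were developed in \cite{bdl,blt}, see also \cite{tao}; their guarantees concern stationary points. Subgradient splitting methods for convex-concave ratios are studied in \cite{pn}. In the convex case $g\equiv1$, primal-dual splitting has the rate $O(1/k)$. It improves to $O(1/k^2)$ if one summand is strongly convex or smooth, and to a linear rate under both types of assumption \cite{cp}. The indicator function of a convex body has neither property. Still, curvature of the feasible set is known to help with other oracles. Uniform convexity accelerates conditional gradient methods \cite{gh,kdp}, whereas smoothness does not \cite{pok}. Liu and Grimmer \cite{lg}, whose work is closest to ours in spirit, use gauges and normal vectors to obtain the rate $O(1/k)$ on strongly convex sets, $O(1/k^2)$ on smooth sets, and a linear rate on sets with both properties. Accelerated rates for constraints given by functions can be found in \cite{ld,xu}, and $O(1/\e)$ projections are known to suffice for Lipschitz continuous objectives \cite{tjno}.

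Our aim is to find the exact cost of separating $f$ from $S$. We assume that $S$ is bounded and that an interior point of $S$ at which $f$ is finite is given. Suppose that a boundary point at depth $d$ below a supporting hyperplane lies at a distance between $d^{1/p}$ and $d^{1/q}$ from the point of contact, up to constants, where $1\le p\le2\le q\le\infty$. The cost turns out to be governed by the quotient of these two lengths. Put
\[
\alpha:=\frac1p-\frac1q\in[0,1],\qquad
T_\alpha(\e):=\begin{cases}\e^{-\alpha}&\text{if }\alpha>0,\\ \log(1/\e)&\text{if }\alpha=0.\end{cases}
\]
The numbers of oracle calls needed for a feasible $\e$-optimal point have the following orders as $\e\to0$ (Theorems \ref{upper}, \ref{lower} and \ref{nonsmooth}).
\begin{center}
\begin{tabular}{lccc}
\hline
concave denominator & projections & calls to $f$ & calls to $g$\\
\hline
affine & $T_\alpha(\e)$ & $T_\alpha(\e)$ & $1$\\
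Lipschitz continuous gradient & $T_\alpha(\e)$ & $T_\alpha(\e)+\e^{-1/2}$ & $\e^{-1/2}$\\
Lipschitz continuous, proximal access & $T_\alpha(\e)$ & $\e^{-1}$ & $\e^{-1}$\\
\hline
\end{tabular}
\end{center}
In each row one algorithm attains all three orders. It needs the parameters of the problem class, among them a positive lower bound for $g$ at a solution (on all of $S$ in the last row). The lower bounds hold for deterministic methods in infinite-dimensional spaces, on classes whose constants are not too restrictive. Only the dependence on $\e$ is claimed to be sharp.

Under these assumptions, the table answers the three questions of \cite{bc} for concave denominators. To our knowledge, the exponent $1/p-1/q$ is new even for $g\equiv1$, apart from the classical case $\alpha=1$. For example, on a smooth and strongly convex set, a convex function as above can be minimized by splitting at a linear rate, with no growth condition or error bound.

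The algorithm searches for Dinkelbach's parameter and for a multiplier of the constraint together, by cutting planes in $\R^2$. Each cut comes from one accelerated run on an augmented Lagrangian, and feasible points are recovered as in the Dantzig--Wolfe method \cite{dw}. Cutting planes on a few multipliers were combined with accelerated methods in \cite{xu}, at the price of logarithmic factors. We avoid such factors by showing that a bounded number of cuts suffices to halve the error.

We follow the notation of \cite{bauschke}. The closed unit ball is $\BB$. For a nonempty, closed and convex set $S$, the symbols $\delta_S$, $\sigma_S$, $N_S$ and $P_S$ stand for its indicator function, support function, normal cone and projection. For a proper, convex and lower semicontinuous function $f$, we write $\dom f$ for its domain, $\partial f$ for its subdifferential and $\prox_{\eta f}(z):=\argmin_x\{\eta f(x)+\frac12\|x-z\|^2\}$. A vector $u$ is a \emph{$\delta$-subgradient} of $f$ at $x$ if $f(z)\ge f(x)+\ip u{z-x}-\delta$ for all $z$. The area of $Q\subseteq\R^2$ is $|Q|$.

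We need two classical properties of centroids.

\begin{lemma}[see \cite{grun} and \cite{bf}]\label{centroid}
Let $Q\subseteq\R^2$ be compact and convex, with $|Q|>0$ and centroid $b$.
\begin{itemize}
\item[(a)] Every line through $b$ has at least $4/9$ of the area of $Q$ on each side.
\item[(b)] If $\ell$ is affine and nonnegative on $Q$, then $\ell(b)\ge\frac13\max_Q\ell$.
\end{itemize}
\end{lemma}

The next lemma is a form of the accelerated gradient sliding of Lan and Ouyang \cite{lo}. Since we need it with a general proximal term, we include a proof, based on Nesterov's estimate sequences \cite{nes}.

\begin{lemma}\label{sliding}
Let $Z$ be a closed half-space of a real Hilbert space, and let $\chi$ be proper, convex and lower semicontinuous with $\dom\chi\subseteq Z$. For $i=1,2$, let $\varphi_i$ be convex on $Z$ with $L_i$-Lipschitz continuous gradient, and put $\Phi:=\chi+\varphi_1+\varphi_2$. Given $z^0\in Z$ and $\omega>0$, let $n_i:=\max\{1,\sqrt{L_i/\omega}\}$. Then a point $z^+\in\dom\chi$ with
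\[
\Phi(z^+)\le\Phi(z')+\omega\|z'-z^0\|^2\quad\forall z'\in\dom\chi
\]
can be computed with at most $9n_i$ evaluations of $\nabla\varphi_i$, $i=1,2$, and at most $9\max\{n_1,n_2\}$ proximal steps on $\chi$.
\end{lemma}

\begin{proof}
After replacing $L_i$ by $\max\{L_i,\omega\}$ and relabelling, we have $\omega\le L_1\le L_2$. Let $a_0:=0$, and let $a_j>0$ solve $a_j^2=a_{j-1}^2+a_j$. Then $a_1=1$ and $a_j\ge j/2$. Terms with the factor $a_0^2$ are omitted below.

Fix $y\in Z$ and put $\chi_y:=\chi+\varphi_1(y)+\ip{\nabla\varphi_1(y)}{\cdot-y}+\frac{L_1}2\|\cdot-y\|^2$. Start from $x_0=v_0=y$ and $\Psi_0:=\frac{L_2}2\|\cdot-y\|^2$. For $j\ge1$, let $\ell_j$ be the linearization of $\varphi_2$ at $w_j:=(1-1/a_j)x_{j-1}+v_{j-1}/a_j$, and set
\[
\Psi_j:=\Psi_{j-1}+a_j(\chi_y+\ell_j),\quad v_j:=\argmin\Psi_j,\quad x_j:=(1-1/a_j)x_{j-1}+v_j/a_j.
\]
Finding $v_j$ is one proximal step on $\chi$. By induction, $\min\Psi_j\ge a_j^2(\chi_y+\varphi_2)(x_j)$. Indeed, $\Psi_{j-1}$ is $L_2$-strongly convex, $\ell_j\le\varphi_2$ on $Z$, and $v_j-v_{j-1}=a_j(x_j-w_j)$, so
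\begin{align*}
\min\Psi_j&\ge a_{j-1}^2(\chi_y+\ell_j)(x_{j-1})+a_j(\chi_y+\ell_j)(v_j)+\tfrac{L_2}2\|v_j-v_{j-1}\|^2\\
&\ge a_j^2\Big((\chi_y+\ell_j)(x_j)+\tfrac{L_2}2\|x_j-w_j\|^2\Big)\ge a_j^2(\chi_y+\varphi_2)(x_j).
\end{align*}
Stop at $J:=\lceil2\sqrt{L_2/L_1}\rceil$ and put $\beta:=L_1+L_2/a_J^2\le2L_1$. The function $\Psi_J/a_J^2$ is $\beta$-strongly convex, it is majorized by $\Phi+\frac\beta2\|\cdot-y\|^2$, and its minimum is at least $\Phi(x_J)$. Hence $(x,v):=(x_J,v_J)$ satisfies
\begin{equation}\label{step}
\Phi(x)+\tfrac\beta2\|z-v\|^2\le\Phi(z)+\tfrac\beta2\|z-y\|^2\quad\forall z\in\dom\chi.
\end{equation}

Now let $x^0=u^0=z^0$. For $i\ge1$, apply this construction to $y^i:=(1-1/a_i)x^{i-1}+u^{i-1}/a_i$, call the result $(x^i,v^i)$, and set $u^i:=P_Z(u^{i-1}+a_i(v^i-y^i))$. The choice $z=(1-1/a_i)x^{i-1}+z'/a_i$ in \eqref{step} gives
\[
a_i^2\big(\Phi(x^i)-\Phi(z')\big)+\tfrac\beta2\|z'-u^i\|^2\le a_{i-1}^2\big(\Phi(x^{i-1})-\Phi(z')\big)+\tfrac\beta2\|z'-u^{i-1}\|^2.
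\]
Thus $z^+:=x^I$, with $I:=\lceil2\sqrt{L_1/\omega}\rceil$, has the required property. Finally, $I\le3n_1$ and $IJ\le9n_2$.
\end{proof}

\section{A splitting algorithm and its optimality}

We first construct the algorithm for a smooth denominator. We then prove the matching lower bounds, and finally pass to nonsmooth denominators.

\subsection{Smooth denominator}

We work with the following class of problems.

\begin{problem}\label{pr}
Let $1\le p\le2\le q\le\infty$, $\kappa\ge1$, $m\in(0,1]$ and $L\ge0$ be given. Solve \eqref{fr} under the following hypotheses.
\begin{itemize}
\item[$(H_S)$] $S$ is closed and convex, and $\kappa^{-1}\BB\subseteq S\subseteq\kappa\BB$. For all boundary points $x,y$ of $S$ and every unit vector $n\in N_S(x)$, the depth $d:=\ip n{x-y}$ satisfies
\begin{equation}\label{type}
\kappa^{-1}d^{1/p}\le\|x-y\|\le\kappa\,d^{1/q}\qquad(\text{where }d^{1/\infty}:=1).
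\end{equation}
\item[$(H_f)$] $f:\HH\to\R\cup\{+\infty\}$ is convex and lower semicontinuous, $f\ge0$ on $S$, and $f(0)\le g(0)$.
\item[$(H_g)$] $g:\HH\to\R$ is concave with $L$-Lipschitz continuous gradient, $0<g\le1$ on $S$, and \eqref{fr} has an optimal solution $\ol x$ with $g(\ol x)\ge m$.
\end{itemize}
The data are accessed at points $z\in\HH$ chosen by the method. An \emph{$S$-call} returns $P_S(z)$. An \emph{$f$-call} returns either $f(z)$ or $\prox_{\eta f}(z)$, for a chosen $\eta>0$. A \emph{$g$-call} returns $g(z)$ and $\nabla g(z)$. An \emph{$\e$-solution} is a point $x\in S$ with $f(x)/g(x)\le\ol\theta+\e$.
\end{problem}

\begin{remark}
(a) The role of the origin and the bounds $g\le1$ and $f(0)\le g(0)$ are normalizations. Suppose that $x^0\in\dom f$ is interior to $S$, that $g\le M$ on $S$, and that $\theta_0:=f(x^0)/g(x^0)>0$. Translate $x^0$ to the origin, divide $g$ by $M$, and divide $f$ by $\theta_0M$. Errors are then measured in units of $\theta_0$.

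(b) For $(p,q)=(1,\infty)$, condition \eqref{type} holds for every bounded set once $\kappa$ is large. The left inequality holds, for large $\kappa$, if the unit normal $n_x$ is $(p-1)$-H\"older continuous on the boundary, because $d\le\ip{n_x-n_y}{x-y}$. The right inequality holds, for large $\kappa$, if there is $a>0$ such that $S$ contains the ball of radius $a\|x-y\|^q$ around $(x+y)/2$ for all $x,y\in S$. Thus ellipsoids have $(p,q)=(2,2)$, intersections of balls with bounded radii have $(1,2)$, and sums of a ball and a bounded, closed and convex set have $(2,\infty)$.
\end{remark}

Let $\gamma(x):=\inf\{s>0:x\in sS\}$ be the gauge of $S$, and let $h:=\gamma^2/2$. The gauge is $\kappa$-Lipschitz continuous and $\|x\|\le\kappa\gamma(x)$. Put
\[
c:=5\kappa^7,\qquad A(\tau):=\tau^{2/q-1}\ge1,\qquad B(\tau):=\tau^{1-2/p}\ge1\qquad(0<\tau\le1).
\]
The first lemma says that, up to an error of order $\tau$, the function $h$ is smooth and strongly convex with condition number of order $A(\tau)B(\tau)=\tau^{-2\alpha}$. The transfer of curvature to the squared gauge is in the spirit of \cite{lg}, and the use of inexact quadratic bounds follows \cite{dgn}.

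\begin{lemma}\label{geom}
Let $x,y\in\HH$, $u\in\partial h(x)$ and $\tau\in(0,1]$. Put $D:=h(y)-h(x)-\ip u{y-x}$ and $\mu:=\min\{\gamma(x),\gamma(y)\}$. Then
\begin{align}
(\gamma(x)-\gamma(y))^2&\le2D,\label{g0}\\
\|x-y\|^2&\le cA(\tau)\,(D+\tau\mu^2),\label{g1}\\
D&\le cB(\tau)\|x-y\|^2+c\tau\mu^2.\label{g2}
\end{align}
\end{lemma}

\begin{proof}
Write $s:=\gamma(x)$, $s':=\gamma(y)$ and $u=sv$ with $v\in\partial\gamma(x)$. If $\mu=0$, then $D=(s-s')^2/2$, and all three claims follow from $\kappa^{-1}\|\cdot\|\le\gamma\le\kappa\|\cdot\|$.

Otherwise $\hat x:=x/s$ and $\hat y:=y/s'$ are boundary points. We have $\ip v{\hat x}=1=\sigma_S(v)$, so $v\in N_S(\hat x)$ and $\kappa^{-1}\le\|v\|\le\kappa$. With $d:=\ip{v}{\hat x-\hat y}/\|v\|\ge0$ we obtain
\begin{equation}\label{ident}
D=\tfrac12(s-s')^2+ss'\|v\|\,d,
\end{equation}
which proves \eqref{g0}. Distinguishing the cases $d\le\tau$ and $d>\tau$, we deduce from \eqref{type} that
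\begin{equation}\label{inexact}
\|\hat x-\hat y\|^2\le\kappa^2A(\tau)(d+\tau),\qquad d\le\tau+\kappa^2B(\tau)\|\hat x-\hat y\|^2.
\end{equation}
Since $\|x-y\|\le\kappa|s-s'|+\mu\|\hat x-\hat y\|$, it follows that
\[
\|x-y\|^2\le2\kappa^2(s-s')^2+2\kappa^2A(\tau)\mu^2(d+\tau)\le4\kappa^3A(\tau)(D+\tau\mu^2).
\]
This gives \eqref{g1}.

Next, $s(\hat x-\hat y)=x-y+(s'-s)\hat y$ and $s'(\hat x-\hat y)=x-y+(s'-s)\hat x$. As $|s-s'|\le\kappa\|x-y\|$, both vectors have norm at most $2\kappa^2\|x-y\|$. Moreover, $ss'\le2\mu^2+(s-s')^2/4$. Inserting the second inequality of \eqref{inexact} into \eqref{ident}, we get
\[
D\le\Big(\frac{\kappa^2}2+\frac{\kappa^3}4+4\kappa^7B(\tau)\Big)\|x-y\|^2+2\kappa\tau\mu^2,
\]
and \eqref{g2} follows.
\end{proof}

One projection does not in general give the value or the proximal operator of $h$. We get around this by keeping the dilation factor of $S$ as a variable.

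\begin{lemma}\label{penalty}
The function $\Pi(x,s):=\frac12\dist(x,sS)^2$ is convex on $\HH\times(0,+\infty)$ and has a $(1+\kappa^2)$-Lipschitz continuous gradient there. It is given by
\[
\nabla\Pi(x,s)=(u,-\ip uy),\qquad y:=P_S(x/s),\quad u:=x-sy.
\]
\end{lemma}

\begin{proof}
We have $\Pi(x,s)=\max_v\{\ip vx-s\sigma_S(v)-\frac12\|v\|^2\}$, and the maximum is attained at $u\in N_S(y)$. Hence $\Pi$ is convex and $(u,-\sigma_S(u))=(u,-\ip uy)$ is a subgradient. Let $y',u'$ correspond to $(x',s')$. Then
\[
u-u'=(x-x')-(s-s')y'-s(y-y')\quad\text{and}\quad\ip{u-u'}{y-y'}\ge0.
\]
Therefore $\|u-u'\|\le\|x-x'\|+\kappa|s-s'|$. Since $\sigma_S$ is $\kappa$-Lipschitz continuous, our selection of subgradients is $(1+\kappa^2)$-Lipschitz continuous. A continuous selection of subgradients is the gradient.
\end{proof}

For $\theta,\lambda\ge0$ define
\[
\LL(x;\theta,\lambda):=f(x)-\theta g(x)+\lambda\big(h(x)-\tfrac12\big),\qquad\psi(\theta,\lambda):=\inf_{x\in\HH}\LL(x;\theta,\lambda).
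\]
The function $\psi$ is concave and upper semicontinuous. A \emph{cut} is a pair $(x,s)$ with $x\in\dom f$ and $s\ge\gamma(x)$. It provides the affine majorant
\[
\ell_{x,s}(\theta,\lambda):=f(x)-\theta g(x)+\tfrac\lambda2(s^2-1)\ge\psi(\theta,\lambda).
\]
For fixed $\theta\ge0$, $\lambda>0$ and $t>0$, put $r(x):=1+2(\theta g(x)-f(x)-t)/\lambda$. We say that $x\in\dom f$ \emph{passes} if $r(x)>0$ and $x/\sqrt{r(x)}\in S$. This can be checked with one call to each oracle. If $x$ passes, then $(x,\sqrt{r(x)})$ is a cut whose affine function has the value $-t$ at $(\theta,\lambda)$. Every $x$ with $\LL(x;\theta,\lambda)<-t$ passes.

The following procedure looks for such a point.

\begin{algorithm}\label{inner}
\emph{Input:} $\e\in(0,1]$, $x^c\in S\cap\dom f$, $\theta\ge0$ and $\lambda>0$. Set
\[
t:=\frac{m\e}8,\quad\nu:=\frac m{2400c},\quad\tau:=\min\Big\{1,\frac{2\e}\lambda\Big\},\quad\rho:=\frac{\nu}{cB(\nu\tau)},\quad\omega:=\frac\nu{cA(\tau)}.
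\]
\begin{enumerate}
\item If $x^c$ passes, return its cut. If $r(x^c)\le0$, set $u:=0$. In the remaining case set
\[
s_c:=\sqrt{r(x^c)},\quad y^c:=P_S(x^c/s_c),\quad n:=x^c/s_c-y^c,\quad u:=s_c\,n/\ip n{y^c}.
\]
\item Apply Lemma \ref{sliding} on $Z:=\HH\times[\sqrt{\nu\tau},+\infty)$, with $z^0:=(x^c,1)$, accuracy $\omega$, and
\[
\chi(x,s):=\frac{f(x)}\lambda+\frac{s^2}2+\delta_Z(x,s),\quad
\varphi_1(x,s):=-\frac\theta\lambda g(x),\quad
\varphi_2(x,s):=\frac{\Pi(x+\rho u,s)}\rho-\frac\rho2\|u\|^2.
\]
Call the result $(x^+,s^+)$.
\item If $x^+$ passes, return its cut. Otherwise report \emph{failure}.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{innerlem}
In the setting of Problem \ref{pr}, suppose that $0\le\theta\le3$, $t/24\le\lambda\le3$ and $f(x^c)-\theta g(x^c)\le2\e$. Then the following statements hold.
\begin{itemize}
\item[(a)] If Algorithm \ref{inner} reports failure, then $\psi(\theta,\lambda)\ge-2t$.
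\item[(b)] It makes $O(\e^{-\alpha})$ $S$-calls, $O(1+\sqrt{L/\e})$ $g$-calls and $O(\e^{-\alpha}+\sqrt{L/\e})$ $f$-calls. The constants depend only on $\kappa$ and $m$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We omit the arguments $(\theta,\lambda)$. Suppose that $\psi<-2t$ and that $x^c$ does not pass. We have to show that $x^+$ passes.

Let $F:=(f-\theta g)/\lambda$. The function $h$ is continuous and grows quadratically. Hence $F+h$ has a minimizer $x^*$, and there is $u^*\in\partial h(x^*)$ with $-u^*\in\partial F(x^*)$. The functions
\[
D_h(z):=h(z)-h(x^*)-\ip{u^*}{z-x^*},\qquad D_F(z):=F(z)-F(x^*)+\ip{u^*}{z-x^*}
\]
are nonnegative, and $\LL(z)-\psi=\lambda(D_F(z)+D_h(z))$. Put
\[
G:=(2\e-\psi)/\lambda\ge\tau,\qquad s^*:=\gamma(x^*),\qquad A:=A(\tau),\qquad B:=B(\nu\tau).
\]
We will use that $c\ge5$, $c\nu\le1$ and $88\nu\le1$.

\emph{The primal starting point.} The hypothesis on $x^c$ gives $D_h(x^c)+\frac12(1-\gamma(x^c)^2)\le G$. Since $\gamma(x^c)\le1$, inequalities \eqref{g0} and \eqref{g1} yield
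\begin{equation}\label{primal}
(1-s^*)^2\le2(1-\gamma(x^c))^2+4D_h(x^c)\le4G,\qquad\|x^c-x^*\|^2\le2cAG.
\end{equation}

\emph{The dual starting point.} We claim that $u$ is a $2\tau$-subgradient of $h$ at $x^c$. Note first that
\[
\tfrac12(1-r(x^c))\le(2\e+t)/\lambda\le4\e/\lambda.
\]
If $r(x^c)\le0$, then $h(x^c)\le\frac12\le2\tau$, and the claim holds for $u=0$. Otherwise $n\ne0$ and $\ip n{y^c}=\sigma_S(n)>0$. Thus $\ip uz\le s_c\gamma(z)$ for all $z$, and $\ip u{x^c}\ge s_c^2$. Consequently,
\[
h(z)\ge\ip uz-\tfrac12s_c^2\ge h(x^c)+\ip u{z-x^c}-\tfrac12(1-s_c^2)\quad\forall z\in\HH.
\]
Since $\frac12(1-s_c^2)\le\min\{\frac12,4\e/\lambda\}\le2\tau$, the claim follows.

The vector $u^*$ is a $G$-subgradient of $h$ at $x^c$, because $D_h(x^c)\le G$. Fix $v\in\partial h(x^c)$. By \eqref{g2}, applied with $\nu\tau$, every $\delta$-subgradient $w$ of $h$ at $x^c$ satisfies $\ip{w-v}z\le\delta+\tau+cB\|z\|^2$ for all $z$. This means that $\|w-v\|^2\le4cB(\delta+\tau)$. Taking $w=u$ and $w=u^*$, we obtain
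\begin{equation}\label{dual}
\|u-u^*\|^2\le40cBG,\quad\text{that is,}\quad\rho\|u-u^*\|^2\le40\nu G.
\end{equation}

\emph{The accelerated run.} On $Z$, the function minimized in step 2 equals
\[
\Phi(x,s)=F(x)+\frac{s^2}2+\min_{y\in sS}\Big\{\ip u{x-y}+\frac1{2\rho}\|x-y\|^2\Big\}.
\]
Take $z':=(x^*,\max\{s^*,\sqrt{\nu\tau}\})$. Then $\Phi(z')\le F(x^*)+h(x^*)+\nu\tau/2$. By \eqref{primal}, we also have $\|z'-z^0\|^2\le3cAG$. Lemma \ref{sliding} therefore gives
\[
\Phi(x^+,s^+)\le F(x^*)+h(x^*)+4\nu G.
\]
Let $y\in s^+S$ attain the minimum in $\Phi(x^+,s^+)$, and let $e:=x^+-y$. Since $h(y)\le(s^+)^2/2$, we get
\[
D_F(x^+)+D_h(y)+\ip{u-u^*}e+\frac{\|e\|^2}{2\rho}\le4\nu G.
\]
Young's inequality and \eqref{dual} lead to
\begin{equation}\label{small}
D_F(x^+)+D_h(y)+\frac{\|e\|^2}{4\rho}\le44\nu G.
\end{equation}

\emph{From $y$ to $x^+$.} Adding the inequalities \eqref{g2} for the pairs $(y,y+e)$ and $(y,y-e)$, with the same subgradient at $y$, we find
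\[
D_h(x^+)\le D_h(y+e)+D_h(y-e)\le2D_h(y)+2cB\|e\|^2+2c\nu\tau\gamma(y)^2.
\]
Here $2cB=2\nu/\rho\le1/(2\rho)$. By \eqref{g0}, \eqref{primal} and \eqref{small},
\[
\gamma(y)\le s^*+\sqrt{88\nu G}\le1+3\sqrt G.
\]
As $\tau\le\min\{1,G\}$, this implies $\tau\gamma(y)^2\le16G$. Using \eqref{small} once more, we conclude that
\[
D_F(x^+)+D_h(x^+)\le(88+32c)\nu G\le50c\nu G=\frac m{48}G.
\]
Hence
\[
\LL(x^+)\le\psi+\frac m{48}(2\e-\psi)=\Big(1-\frac m{48}\Big)\psi+\frac t3<-t,
\]
so $x^+$ passes.

(b) A proximal step on $\chi$ costs one $f$-call, and $\nabla\varphi_1$ costs one $g$-call. By Lemma \ref{penalty}, $\nabla\varphi_2$ costs one $S$-call. We may take $L_1=3L/\lambda$ and $L_2=(1+\kappa^2)/\rho$. Since $A\le1/\tau$ and $AB\le\tau^{-2\alpha}/\nu$, we have
\[
\frac{L_1}\omega\le\frac{3cL}{\nu\lambda\tau},\qquad\frac{L_2}\omega\le\frac{(1+\kappa^2)c^2}{\nu^3}\,\tau^{-2\alpha}.
\]
It remains to note that $\lambda\tau=\min\{\lambda,2\e\}\ge m\e/192$ and $\tau\ge2\e/3$.
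\end{proof}

We can now formulate the main algorithm. Stage $k$ is designed to reduce the error bound from $2^{-k}$ to $2^{-k-1}$.

\begin{algorithm}\label{outer}
\emph{Initialization:} set $x^0:=0$ and $\theta_0:=f(0)/g(0)$, and let the list $\mathcal C$ of cuts consist of $(0,0)$. \emph{For} $k\ge0$, set $\e_k:=2^{-k}$ and $t_k:=m\e_k/8$, and perform the following steps.
\begin{enumerate}
\item Form the polygon
\[
Q:=\{(\theta,\lambda)\in\R_+^2:\ |\theta-\theta_k|\le2\e_k,\ \ \ell_{x,s}(\theta,\lambda)\ge-t_k\ \ \forall(x,s)\in\mathcal C\}
\]
and its centroid $b$. Let $b_1$ and $b_2$ be points of $Q$ with the largest and the smallest $\theta$-coordinate, respectively. Let $b_3\in Q$ be farthest from the line through them.
\item For $i=1,2,3$, run Algorithm \ref{inner} with $\e=\e_k$, $x^c=x^k$ and $(\theta,\lambda)=z_i:=(15b_i+b)/16$. Unless all three runs fail, add the returned cuts to $\mathcal C$ and go back to step 1.
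\item Write $\mathcal C=\{(x_i,s_i)\}_i$ and find a solution $\mu$ of the linear program
\begin{equation}\label{lp}
\min\Big\{\sum_i\mu_if(x_i):\ \mu\ge0,\ \sum_i\mu_ig(x_i)=1,\ \sum_i\mu_i(s_i^2-1)\le0\Big\}.
\end{equation}
Set $x^{k+1}:=\sum_i\mu_ix_i/\sum_i\mu_i$ and $\theta_{k+1}:=f(x^{k+1})/g(x^{k+1})$, and add $(x^{k+1},1)$ to $\mathcal C$.
\end{enumerate}
\end{algorithm}

We test three points, rather than the centroid alone, because three failures show that $Q$ is not much larger than a set of nearly optimal dual points. These sets are
\[
K_t:=\{(\theta,\lambda)\in\R_+^2:\ |\theta-\ol\theta|\le t,\ \psi(\theta,\lambda)\ge-t\}\qquad(t>0).
\]

\begin{lemma}\label{duallem}
In the setting of Problem \ref{pr}, the following statements hold.
\begin{itemize}
\item[(a)] There is $\ol\lambda\ge0$ with $\psi(\ol\theta,\ol\lambda)\ge0$, and $(\ol\theta,\ol\lambda+2t)\in K_t$ for all $t>0$.
\item[(b)] The sets $K_t$ are compact and convex, $|K_2|\ge1$, and $|K_{t'}|\le(t'/t)^2|K_t|$ for $0<t\le t'$.
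\item[(c)] If $t>0$ and $\psi(\theta,\lambda)\ge-t$, then $\theta\le\ol\theta+t/m$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The convex function $f-\ol\theta g$ is nonnegative on $S=\{h\le1/2\}$, and $0\in\dom f$ is a Slater point. The Lagrange multiplier theorem gives $\ol\lambda$. The second claim follows from $h\ge0$.

(b) The sets are closed and convex, and they are bounded because $\psi\le\ell_{0,0}\le1-\lambda/2$. By concavity of $\psi$, the homothety with center $(\ol\theta,\ol\lambda)$ and ratio $t/t'$ maps $K_{t'}$ into $K_t$.

To see that $|K_2|\ge1$, let $(\theta,\lambda)\in[0,1]\times[1,2]$. On $S$ we have $f-\theta g\ge-1$ and hence $\LL\ge-2$. Now let $s:=\gamma(x)>1$. The function $f-\theta g$ is at most $1$ at the origin and at least $-1$ at $x/s$. By convexity it is at least $1-2s$ at $x$, so $\LL(x;\theta,\lambda)\ge1-2s+(s^2-1)/2\ge-2$. Since $\ol\theta\in[0,1]$, we get $[0,1]\times[1,2]\subseteq K_2$.

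(c) This follows from $\psi(\theta,\lambda)\le\LL(\ol x;\theta,\lambda)\le(\ol\theta-\theta)g(\ol x)$.
\end{proof}

The first main result is the following.

\begin{theorem}\label{upper}
In the setting of Problem \ref{pr}, Algorithm \ref{outer} is well defined and the following statements hold.
\begin{itemize}
\item[(i)] The points $x^k$ belong to $S\cap\dom f$, the sequence $(\theta_k)_{k\ge0}$ is nonincreasing, and
\[
0\le\theta_k-\ol\theta\le2^{-k}\quad\forall k\ge0.
\]
\item[(ii)] For every $\e\in(0,1/2]$, an $\e$-solution is reached after
\[
O\big(T_\alpha(\e)\big)\ S\text{-calls},\quad
O\big(\log\tfrac1\e+\sqrt{L/\e}\big)\ g\text{-calls},\quad
O\big(T_\alpha(\e)+\sqrt{L/\e}\big)\ f\text{-calls}.
\]
The constants depend only on $\alpha$, $\kappa$ and $m$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We argue by induction. Assume that $x^k\in S\cap\dom f$, $\theta_k\le1$ and $\theta_k-\ol\theta\le\e_k$. This holds for $k=0$. Throughout stage $k$ we have
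\begin{equation}\label{sandwich}
K_{t_k}\subseteq Q\subseteq[0,3]^2.
\end{equation}
The first inclusion holds because $\ell_{x,s}\ge\psi$ for every cut and $t_k+\e_k\le2\e_k$. The second follows from $\theta_k\le1$ and from the cut $(0,0)$. By Lemma \ref{duallem}, $|Q|\ge|K_{t_k}|>0$, and $Q$ contains a point with $\lambda\ge2t_k$. By Lemma \ref{centroid}(b), the $\lambda$-coordinate of each $z_i$ is then at least $t_k/24$. Moreover, $f(x^k)-\theta g(x^k)=(\theta_k-\theta)g(x^k)\le2\e_k$ on $Q$. Thus Lemma \ref{innerlem} applies to every run in step 2.

Suppose that the run at $z_i$ returns a cut. Its affine function equals $-t_k$ at $z_i$ and is nonnegative at $(\ol\theta,\ol\lambda)$, so it is not constant. The cut therefore removes an open half-plane whose boundary contains $z_i$. Now $z_i$ is the centroid of $b_i+(Q-b_i)/16\subseteq Q$. By Lemma \ref{centroid}(a),
\begin{equation}\label{shrink}
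\text{every return to step 1 multiplies $|Q|$ by at most }1-\frac49\cdot\frac1{256}=1-\frac1{576}.
\end{equation}
In view of \eqref{sandwich}, step 3 is reached. Let $Q_k$ be the polygon at that moment.

By Lemma \ref{innerlem}(a), the last three test points satisfy $\psi(z_i)\ge-2t_k$. By Lemma \ref{duallem}(c), the $\theta$-coordinate of $z_1$ is at most $\ol\theta+\e_k/4$. It differs from that of $b_1$ by at most $4\e_k/16$. Hence
\begin{equation}\label{top}
\theta\le\ol\theta+\e_{k+1}\quad\forall(\theta,\lambda)\in Q_k.
\end{equation}
Problem \eqref{lp} is the linear programming dual of
\[
\theta^+:=\max\{\theta:\ \theta\in\R,\ \lambda\ge0,\ \ell_{x,s}(\theta,\lambda)\ge0\ \ \forall(x,s)\in\mathcal C\}.
\]
The point $(\ol\theta,\ol\lambda)$ is feasible here, and the cut belonging to $x^k$ forces $\theta\le\theta_k$. So both programs are solvable, with common value $\theta^+\in[\ol\theta,\theta_k]$. A maximizer lies in $Q_k$, and \eqref{top} gives $\theta^+\le\ol\theta+\e_{k+1}$. With $\Sigma:=\sum_i\mu_i>0$, Jensen's inequality yields
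\[
\gamma(x^{k+1})^2\le1,\qquad f(x^{k+1})\le\theta^+/\Sigma,\qquad g(x^{k+1})\ge1/\Sigma.
\]
Thus $x^{k+1}\in S\cap\dom f$ and $\theta_{k+1}\le\theta^+$, which completes the induction.

(ii) We show that the number of returns to step 1 is bounded independently of the stage. Consider the final polygon $Q_k$ and its points $b_i$ and $z_i$. The polygon lies between the lines $\theta=\mathrm{const}$ through $b_1$ and $b_2$. It also lies between the two parallels to the line $b_1b_2$ at the distance of $b_3$. These four lines bound a parallelogram with four times the area of the triangle $b_1b_2b_3$. Hence the triangle $z_1z_2z_3$ has area at least $(15/16)^2|Q_k|/4\ge|Q_k|/5$.

The points $z_i$ lie in the convex set $K_{3\e_k}$, so Lemma \ref{duallem}(b) gives
\[
|Q_k|\le5|K_{3\e_k}|\le5(48/m)^2|K_{t_{k+1}}|.
\]
The first polygon of stage $k+1$ is contained in $Q_k$, since $|\theta_{k+1}-\theta_k|\le\e_k$ and $t_{k+1}\le t_k$. The first polygon of stage $0$ has area at most $9\le9|K_2|\le(48/m)^2|K_{t_0}|$. Thus every stage $k$ starts with $|Q|\le5(48/m)^2|K_{t_k}|$. By \eqref{sandwich} and \eqref{shrink}, it returns to step 1 at most $576\log\big(5(48/m)^2\big)$ times.

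By (i), the stages $k<\lceil\log_2(1/\e)\rceil$ produce an $\e$-solution. Summing the bounds of Lemma \ref{innerlem}(b) over these stages proves (ii).
\end{proof}

\begin{remark}
(a) The bound on the number of projections depends neither on $L$ nor on any regularity of $f$. After $n$ oracle calls in total, the error is $O(n^{-2})$ if $\alpha\le1/2$ and $O(n^{-1/\alpha})$ otherwise. For an affine denominator it is $O(n^{-1/\alpha})$ for every $\alpha>0$, and it decreases geometrically for $\alpha=0$.

(b) The numerical constants were chosen to keep the proofs short. They are not meant as practical parameter values.
\end{remark}

\subsection{Lower bounds}

A \emph{deterministic method} chooses each oracle call, and after finitely many calls its output, as an arbitrary function of the previous answers. It may depend on $\e$ and on the parameters of Problem \ref{pr}.

Our hard instances distribute the links of a chain over two subspaces. Splitting a chain between proximal oracles is an idea of Woodworth and Srebro \cite{ws}, and the adaptive choice of the chain is a resisting oracle argument as in \cite{nem,ox}. We arrange matters so that either subspace may be completely known to the method.

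Let $\HH$ be infinite dimensional. Write $\HH=\R\times X$ and $X=U\oplus U^\perp$, with $U$ and $U^\perp$ infinite dimensional, and fix a unit vector $e_0\in U^\perp$. For $n\ge1$, a \emph{chain} is an orthonormal family $e_0,e_1,\dots,e_{2n}$ such that
\[
e_{2i-1}-e_{2i}\in U,\qquad e_{2i-1}+e_{2i}\in U^\perp\qquad(1\le i\le n).
\]
Its \emph{links} are $l_i:=e_{i-1}-e_i$ for $1\le i\le2n$. The even links lie in $U$. Let $U'$ be the span of the odd links.

\begin{lemma}\label{chain}
Suppose that a deterministic procedure depends on the chain only through evaluations of $P_{U'}$, and that for every chain it returns a vector $x\in X$ after fewer than $n$ evaluations. Then $\ip x{e_{2n}}=0$ for some chain.
\end{lemma}

\begin{proof}
When the $i$-th query $z_i$ is made, choose unit vectors $a\in U$ and $a'\in U^\perp$ orthogonal to $z_1,\dots,z_i$ and to $e_0,\dots,e_{2i-2}$. Set $e_{2i-1}:=(a'+a)/\sqrt2$ and $e_{2i}:=(a'-a)/\sqrt2$, and give the answer
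\[
\frac12\sum_{j=1}^i\ip{z_i}{l_{2j-1}}\,l_{2j-1}.
\]
All later odd links will be orthogonal to $z_i$, so this answer will equal $P_{U'}z_i$. At any time the chain can be completed consistently with the answers. Hence the procedure stops after fewer than $n$ queries. Choose the remaining vectors in the same way, and orthogonal also to the output.
\end{proof}

The second main result shows that the orders in Theorem \ref{upper} cannot be improved.

\begin{theorem}\label{lower}
For all $1\le p\le2\le q\le\infty$ there is $\kappa_0$ with the following property. Let $\HH$ be infinite dimensional, $\kappa\ge\kappa_0$, $0<m\le1/2$ and $L\ge0$. There are $c_0,\e_0>0$, depending only on $p$, $q$ and $L$, such that for $\e\le\e_0$ every deterministic method that returns an $\e$-solution of every instance of Problem \ref{pr} has the following properties.
\begin{itemize}
\item[(i)] It makes at least $c_0T_\alpha(\e)$ $S$-calls on some instance with $g\equiv1$. The same holds for $f$-calls.
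\item[(ii)] If $L>0$, it makes at least $c_0\e^{-1/2}$ $g$-calls on some instance with $S=\BB$. The same holds for $f$-calls.
\end{itemize}
Each bound holds regardless of the number of calls to the other two oracles.
\end{theorem}

\begin{proof}
Fix one of the oracles, and suppose that the method calls it fewer than $n$ times on every instance. Put $N:=2n+1$. We derive a lower bound for $\e$ in terms of $n$.

Our instances involve two closed subspaces $E,V\subseteq X$. The subspace $E$ enters only $f$. The subspace $V$ enters only $S$ in (i), and only $g$ in (ii). To count $f$-calls we take $(V,E^\perp):=(U,U')$. To count $S$-calls or $g$-calls we take $(V,E^\perp):=(U',U)$. In each case the other two oracles do not depend on the chain. We will check that one call to the counted oracle can be simulated by one evaluation of $P_{U'}$, so that Lemma \ref{chain} applies.

Write $x_i:=\ip x{e_i}$. The unit vector $\ol e:=N^{-1/2}\sum_{i=0}^{2n}e_i$ is orthogonal to $U$ and to $U'$, so $\ol e\in E\cap V^\perp$. We will always have $\dom f=\R\times E$. For the chain from Lemma \ref{chain}, the output $(\xi,x)$ therefore satisfies $x\in E$ and $x_{2n}=0$. The $n$ links that lie in $V$ are mutually orthogonal, and the others are orthogonal to $x$. Hence
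\begin{equation}\label{tele}
x_0=\sum_{i=1}^{2n}\ip{l_i}x\le\sqrt N\,w,\qquad\text{where }w:=\|P_Vx\|.
\end{equation}

(i) Let $\phi(x):=\|x\|^q$ if $q<\infty$, and $\phi(x):=\max\{0,2\|x\|-1\}^2$ if $q=\infty$. For a number $\beta\in(0,1]$ to be chosen, define $g\equiv1$,
\[
\Gamma(\xi,x):=\xi^2+\|P_Vx\|^p+\phi(x),\quad S:=\{\Gamma\le1\},\quad f(\xi,x):=1-\tfrac12(\xi+\beta x_0)+\delta_E(x).
\]
On $S$ we have $|\xi|\le1$ and $\|x\|\le1$, and $\frac13\BB\subseteq S$. So $(H_f)$ holds, and $(H_g)$ holds by weak compactness of $S$.

To verify \eqref{type}, let $z,z'$ be boundary points. The unit normals at $z$ are the vectors $v/\|v\|$ with $v\in\partial\Gamma(z)$. We have $\ip vz\ge1$, and $\Gamma$ is Lipschitz continuous on bounded sets. Hence $\|v\|$ lies between two positive constants. Furthermore,
\[
\ip v{z-z'}=\Gamma(z')-\Gamma(z)-\ip v{z'-z}
\]
is a Bregman distance of $\Gamma$. In a Hilbert space, the Bregman distance of $\|\cdot\|^p$ between $x$ and $x'$ is at most $C_p\|x-x'\|^p$ for $1<p\le2$, and that of $\|\cdot\|^q$ is at least $c_q\|x-x'\|^q$ for $2\le q<\infty$, with $C_p,c_q>0$; see \cite{hkxu}. The function $\xi^2+\phi(x)$ has a Lipschitz continuous gradient on $S$. As $S$ is bounded, $\ip v{z-z'}$ is therefore at most a constant times $\|z-z'\|^p$, and at least a positive constant times $\|z-z'\|^q$. For $p=1$ or $q=\infty$ the corresponding inequality in \eqref{type} is trivial. Thus $(H_S)$ holds for some $\kappa_0\ge2$ that depends only on $p$ and $q$.

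An $f$-call requires one evaluation of $P_E$. For an $S$-call at $(\xi,x)$, let $Y$ be the span of $P_Vx$ and $x-P_Vx$. The reflection in $\R\times Y$ preserves $S$ and fixes $(\xi,x)$, so $P_S(\xi,x)\in\R\times Y$. Both $Y$ and the restriction of $\Gamma$ to $\R\times Y$ are determined by $x$ and $P_Vx$. Hence an $S$-call requires one evaluation of $P_V$.

We distinguish two cases.

I. Let $\alpha>0$. Put $\delta:=(12N)^{-1/\alpha}$ and $\beta:=6\sqrt N\delta^{1-1/q}$, so that $\beta\sqrt N=\frac12\delta^{1-1/p}\le\frac12$. The point $(1-\delta,\frac12\delta^{1/q}\ol e)$ belongs to $S\cap\dom f$, and $\xi+\beta x_0$ has the value $1+2\delta$ there. At the output, $\xi\le\sqrt{1-w^p}\le1-w^p/2$. By \eqref{tele} and the inequality $\delta^{1-1/p}w\le\delta+w^p$,
\[
\xi+\beta x_0\le1-\tfrac12w^p+\tfrac12\delta^{1-1/p}w\le1+\tfrac12\delta.
\]
It follows that $\e\ge\frac34(12N)^{-1/\alpha}$.

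II. Let $p=q=2$, and put $\beta:=1$. Then $\sqrt\Gamma$ is a Hilbert norm on $\R\times E$. In this space the functional $\xi+x_0$ is represented by a vector $(1,y)$ with
\begin{equation}\label{riesz}
y\in E,\qquad y+P_Vy+\zeta=e_0\quad\text{for some }\zeta\in E^\perp.
\end{equation}
Its maximum over $S\cap\dom f$ is $R:=\sqrt{\Gamma(1,y)}\le2$, attained at $z^*:=(1,y)/R$.

On the chain, $P_Vy+\zeta$ has the same coordinates as a combination $\sum_ic_il_i$ of the links. Here $y_{i-1}-y_i=2c_i$ if $l_i\in V$, and $y_{i-1}-y_i=0$ if $l_i\in E^\perp$. Summing coordinates in \eqref{riesz} gives $\sum_{j\ge0}y_j=1$ and $c_i=\sum_{j\ge i}y_j$ for $i\ge1$. Consequently $|y_{i-1}|\le3\sum_{j\ge i}|y_j|$, and so
\[
1\le\sum_{j\ge0}|y_j|\le4^{2n}|y_{2n}|.
\]
The output $z=(\xi,x)$ satisfies $\Gamma(z)\le1=\Gamma(z^*)$ and $x_{2n}=0$. Therefore
\[
2\e\ge R-(\xi+x_0)\ge\frac R2\,\Gamma(z-z^*)\ge\frac{y_{2n}^2}{2R}\ge\frac{256^{-n}}4.
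\]

In both cases, solving for $n$ proves (i).

(ii) We may assume that $L\le1$, since the class grows with $L$. Put $\beta:=L/(2N^{3/2})$ and
\[
S:=\BB,\qquad f(\xi,x):=1-\beta x_0+\delta_E(x),\qquad g(\xi,x):=1-\tfrac L2\|P_Vx\|^2.
\]
The ball satisfies $(H_S)$ for all $p,q$ and all $\kappa\ge2$. On $S$ we have $f\ge1/2$ and $1/2\le g\le1$. A solution exists, because the sublevel sets of $f/g$ in $S$ are weakly compact. An $f$-call requires one evaluation of $P_E$, and a $g$-call requires one evaluation of $P_V$.

The point $(0,\ol e)$ shows that $\ol\theta\le1-L/(2N^2)$. At the output, \eqref{tele} gives
\begin{equation}\label{ratio}
\frac fg\ge(1-\beta x_0)(2-g)\ge1-\beta\sqrt Nw+\frac{1-g}2.
\end{equation}
The right-hand side equals $1-Lw/(2N)+Lw^2/4\ge1-L/(4N^2)$. Hence $\e\ge L/(4N^2)$, which proves (ii).
\end{proof}

\begin{remark}
Under the assumptions of Theorem \ref{lower}, with $L>0$, the optimal total number of calls has the order $\e^{-\max\{\alpha,1/2\}}$. Thus the rate $O(1/n^2)$ can be guaranteed by a deterministic splitting method if and only if $1/p-1/q\le1/2$. Either $p=2$ or $q=2$ is sufficient. With no curvature assumption, the rate $O(1/n)$ of \cite{bc} survives splitting, but cannot be improved.
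\end{remark}

\subsection{Nonsmooth denominator}

Since the number of projections in Theorem \ref{upper} is bounded independently of $L$, smoothing the denominator does not change its order.

\begin{problem}\label{pr2}
Let $L_0>0$. Solve \eqref{fr} under $(H_S)$, $(H_f)$ and the following hypothesis.
\begin{itemize}
\item[$(\widetilde H_g)$] $g:\HH\to\R$ is concave and $L_0$-Lipschitz continuous, and $m\le g\le1$ on $S$.
\end{itemize}
A $g$-call now returns either $g(z)$ or $\prox_{\eta(-g)}(z)$, for a chosen $\eta>0$.
\end{problem}

\begin{theorem}\label{nonsmooth}
In the setting of Problem \ref{pr2}, the following statements hold.
\begin{itemize}
\item[(i)] For $\e\in(0,1/2]$, an $\e$-solution can be computed with $O(T_\alpha(\e))$ $S$-calls and $O(1/\e)$ $f$-calls and $g$-calls. The constants depend only on $\alpha$, $\kappa$, $m$ and $L_0$.
\item[(ii)] If $\HH$ is infinite dimensional, $\kappa\ge\kappa_0$ and $m\le1/2$, then each of these three orders is optimal for deterministic methods, in the sense of Theorem \ref{lower}.
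\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $\eta:=m\e/(2L_0^2)$ and $g_\eta(x):=\max_y\{g(y)-\|x-y\|^2/(2\eta)\}$. Then $-g_\eta$ is the Moreau envelope of $-g$. Hence $g_\eta$ is concave, its gradient is $\eta^{-1}$-Lipschitz continuous, and its value and gradient cost two $g$-calls. Moreover,
\[
0\le g_\eta-g\le\eta L_0^2/2=m\e/4.
\]
The ratio $f/g_\eta$ attains its minimum on $S$ by weak compactness, and this minimum is at most $\ol\theta$. So $(f/2,g_\eta/2,S)$ is an instance of Problem \ref{pr}, with $m/2$ in place of $m$ and with $L=1/(2\eta)$. Within the stated numbers of calls, Theorem \ref{upper} gives $x\in S$ with $f(x)/g_\eta(x)\le\min\{1,\ol\theta+\e/2\}$. Therefore
\[
\frac{f(x)}{g(x)}\le\Big(1+\frac\e4\Big)\frac{f(x)}{g_\eta(x)}\le\ol\theta+\e.
\]

(ii) The bound for $S$-calls follows from the instances with $g\equiv1$ in the proof of Theorem \ref{lower}(i). For the other two bounds we may assume that $L_0\le1$. Repeat the proof of Theorem \ref{lower}(ii) with
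\[
g(\xi,x):=1-\tfrac{L_0}2\|P_Vx\|,\qquad\beta:=\frac{L_0}{4\sqrt N}.
\]
A proximal step on $-g$ only shrinks the component $P_Vx$, so a $g$-call still requires one evaluation of $P_V$. We have $\ol\theta\le1-L_0/(4N)$, while \eqref{ratio} shows that $f/g\ge1$ at the output. Hence $\e\ge L_0/(4N)$.
\end{proof}

\section{Future work}

The results above leave the following questions open.
\begin{itemize}
\item[1.] Can the same orders be attained without knowledge of $p$, $q$, $\kappa$ and $m$? What is the optimal dependence on $\kappa$ and $m$?
\item[2.] Is there a single-loop method with these orders whose whole sequence of iterates converges?
\item[3.] Theorem \ref{lower} concerns the worst set with given exponents. Which geometric quantity determines the cost of splitting for one fixed set, and does randomization change the answer?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{bauschke} H.H. Bauschke, P.L. Combettes, {\it Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd edition, Springer, 2017

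\bibitem{bf} T. Bonnesen, W. Fenchel, {\it Theorie der konvexen K\"orper}, Springer, Berlin, 1934

\bibitem{bc} R.I. Bo\c t, E.R. Csetnek, {\it Proximal-gradient algorithms for fractional programming}, Optimization 66(8), 1383--1396, 2017

\bibitem{bdl} R.I. Bo\c t, M.N. Dao, G. Li, {\it Extrapolated proximal subgradient algorithms for nonconvex and nonsmooth fractional programs}, Mathematics of Operations Research 47(3), 2415--2443, 2022

\bibitem{blt} R.I. Bo\c t, G. Li, M. Tao, {\it A full splitting algorithm for fractional programs with structured numerators and denominators}, arXiv:2312.14341

\bibitem{cp} A. Chambolle, T. Pock, {\it A first-order primal-dual algorithm for convex problems with applications to imaging}, Journal of Mathematical Imaging and Vision 40(1), 120--145, 2011

\bibitem{dw} G.B. Dantzig, P. Wolfe, {\it Decomposition principle for linear programs}, Operations Research 8(1), 101--111, 1960

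\bibitem{dgn} O. Devolder, F. Glineur, Y. Nesterov, {\it First-order methods of smooth convex optimization with inexact oracle}, Mathematical Programming 146, 37--75, 2014

\bibitem{dink} W. Dinkelbach, {\it On nonlinear fractional programming}, Management Science 13, 492--498, 1967

\bibitem{gh} D. Garber, E. Hazan, {\it Faster rates for the Frank--Wolfe method over strongly-convex sets}, Proceedings of ICML, 2015

\bibitem{grun} B. Gr\"unbaum, {\it Partitions of mass-distributions and of convex bodies by hyperplanes}, Pacific Journal of Mathematics 10, 1257--1261, 1960

\bibitem{kdp} T. Kerdreux, A. d'Aspremont, S. Pokutta, {\it Projection-free optimization on uniformly convex sets}, Proceedings of AISTATS, 2021

\bibitem{lo} G. Lan, Y. Ouyang, {\it Accelerated gradient sliding for structured convex optimization}, Computational Optimization and Applications 82, 361--394, 2022

\bibitem{ld} Z. Lin, Q. Deng, {\it Faster accelerated first-order methods for convex optimization with strongly convex function constraints}, Advances in Neural Information Processing Systems 37, 2024

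\bibitem{lg} N. Liu, B. Grimmer, {\it Gauges and accelerated optimization over smooth and/or strongly convex sets}, arXiv:2303.05037

\bibitem{nem} A.S. Nemirovsky, {\it Information-based complexity of linear operator equations}, Journal of Complexity 8(2), 153--175, 1992

\bibitem{nes} Y. Nesterov, {\it Gradient methods for minimizing composite functions}, Mathematical Programming 140, 125--161, 2013

\bibitem{ox} Y. Ouyang, Y. Xu, {\it Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems}, Mathematical Programming 185, 1--35, 2021

\bibitem{pok} S. Pokutta, {\it Smoothness of the feasible set does not accelerate linear-oracle methods}, arXiv:2611.39621

\bibitem{pn} M. Prangprakhon, N. Nimana, {\it Subgradient splitting methods for nonsmooth fractional programming with fixed-point constraints}, preprint

\bibitem{tao} M. Tao, {\it Counterexamples to whole-sequence convergence of variable-smoothing full-splitting methods}, arXiv:2608.20859

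\bibitem{tjno} K.K. Thekumparampil, P. Jain, P. Netrapalli, S. Oh, {\it Projection efficient subgradient method and optimal nonsmooth Frank--Wolfe method}, Advances in Neural Information Processing Systems 33, 2020

\bibitem{ws} B. Woodworth, N. Srebro, {\it Tight complexity bounds for optimizing composite objectives}, Advances in Neural Information Processing Systems 29, 2016

\bibitem{hkxu} H.-K. Xu, {\it Inequalities in Banach spaces with applications}, Nonlinear Analysis 16(12), 1127--1138, 1991

\bibitem{xu} Y. Xu, {\it First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems}, SIAM Journal on Optimization 32(3), 1759--1790, 2022

\end{thebibliography}
\end{document}
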